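# EXCEPTIONAL SETS IN POSITIVE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The data of a *positive problem* are a set $S$ of *states* and a set $A$ of *acts*, both nonempty Borel subsets of Polish spaces, a Borel *law of motion* $q$, and a bounded Borel function $r\ge 0$ on $S\times A\times S$. If you take act $a$ in state $s$, the next state $s'$ is drawn from $q(\cdot\mid s,a)$ and you are paid $r(s,a,s')$. A *plan* $\pi$ selects each day's act, possibly at random, with Borel dependence on the history. Its expected total income from $s$ is $I(\pi)(s)$, and $u^*=\sup_\pi I(\pi)$ is the *optimal return*.

A Borel function $f\colon S\to A$ determines the *stationary* plan which always takes $f(s)$ in $s$. We write $I(f)$ for its income. We shall also meet universally measurable $f$. For a given initial state, such an $f$ can be changed on a null set to a Borel function with the same income, so that $I(f)\le u^*$ still holds. For $0<\epsilon<1$, the *exceptional set* of $f$ is

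$$E_\epsilon(f)=\{s:\ u^*(s)<\infty,\ \ I(f)(s)<(1-\epsilon)u^*(s)\}. \tag{1}$$

How small can this set be made? The main known facts are these.

RESULT (i) (Blackwell [3], theorem 1). *If $p$ is a probability on $S$ and $v=\sup_\pi\int I(\pi)\,dp$ is finite, then stationary plans bring $\int I(f)\,dp$ arbitrarily close to $v$.*

RESULT (ii) (Ornstein [10], Frid [6]). *Suppose $u^*$ is finite. If $S$ is countable, some $f$ has $E_\epsilon(f)$ empty. For general $S$ and any probability $p$, some Borel $f$ has $p(E_\epsilon(f))=0$.*

RESULT (iii) (Ornstein [10]; for Borel problems, Blackwell and Ramakrishnan [4]). *For uncountable $S$ it can happen, with $u^*\le1$ and some $\epsilon$, that no $f$ has $E_\epsilon(f)$ empty.*

Result (ii), which strengthens (i), has been extended to invariant gambling problems [5]. The exceptional set can be removed when all transitions are absolutely continuous with respect to one measure [11]. For unrestricted problems, however, the results known to me all measure the exceptional set by a probability. On a Polish space without isolated points every probability is carried by a meager set, so they leave open whether any stationary plan is good at a generic state.

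We first prove a form of (i) and (ii) in which no probability appears. From it we determine, for problems with countably many acts, exactly which coanalytic notions of smallness can replace "$p$-null". For arbitrary $A$ we obtain a sufficient condition, which covers Baire category.

Let $W$ be the space of sequences $x=(x(0),x(1),\dots)$ of nonnegative integers, with the product topology. Write $x\le y$ if $x(j)\le y(j)$ for all $j$, and $x\le^* y$ if this holds for all large $j$.

THEOREM 1. *For any positive problem and any $\epsilon\in(0,1)$, there are universally measurable functions $f_x\colon S\to A$, $x\in W$, and a universally measurable $b\colon S\to W$ such that*

$$E_\epsilon(f_x)\subset\{s:\ x\le b(s)\}\qquad\text{for all }x. \tag{2}$$

*If $A$ is countable, all these functions can be taken Borel.*

Thus each state is exceptional only for indices $x$ in a compact subset of $W$.

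A *$\sigma$-ideal* $\mathcal N$ on $S$ is a nonempty class of Borel sets, closed under countable unions and Borel subsets. Subsets of its members are called *negligible*. We use three properties.

- $\mathcal N$ is *coanalytic* if, for every Polish space $\Omega$ and Borel set $B\subset\Omega\times S$, the set of $\omega$ whose section $B_\omega$ is in $\mathcal N$ is coanalytic. The $p$-null sets, the meager sets of a Polish space, the countable sets, and $\{\emptyset\}$ are examples ([8], 17.25, 16.1, 29.19).
- $\mathcal N$ has *property* (M) (see [1]) if there is a Borel $\varphi\colon S\to[0,1]$ with $\{\varphi=t\}\notin\mathcal N$ for every $t\in(0,1)$.
- $\mathcal N$ satisfies the *countable chain condition* if every disjoint family of Borel sets outside $\mathcal N$ is countable.

THEOREM 2. *For a coanalytic $\sigma$-ideal $\mathcal N$ on $S$, the following are equivalent.*

(a) *For every positive problem on $S$ with $A$ countable, and every $\epsilon\in(0,1)$, there is a Borel $f$ with $E_\epsilon(f)\in\mathcal N$.*

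(b) *$\mathcal N$ does not have property* (M).

(c) *For every Borel $b\colon S\to W$ there is an $x\in W$ with $\{s: x\le^* b(s)\}\in\mathcal N$.*

*The implications* (c) $\Rightarrow$ (a) $\Rightarrow$ (b) *hold for every $\sigma$-ideal.*

THEOREM 3. *Let $\mathcal N$ be a coanalytic $\sigma$-ideal on $S$ satisfying the countable chain condition. For every positive problem on $S$, with any Borel set of acts, and every $\epsilon\in(0,1)$, there is a Borel $f$ for which $E_\epsilon(f)$ is negligible. In particular, if $S$ is Polish and $p$ is a probability on $S$, there is a Borel $f$ for which $E_\epsilon(f)$ is both meager and $p$-null.*

## 2. Proofs

**Proof of theorem 1.** Suppose first that $A$ is countable, and enumerate it. For the moment $S$ may carry any $\sigma$-field on which the $q(\cdot\mid s,a)$ are defined, provided that they and the bounded function $\bar r(s,a)=\int r(s,a,\cdot)\,dq(\cdot\mid s,a)$ are measurable in $s$. For measurable $v\ge0$ put

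$$T_av(s)=\bar r(s,a)+\int v\,dq(\cdot\mid s,a),\qquad T_hv(s)=T_{h(s)}v(s). \tag{3}$$

A *restriction* is a measurable function $g$ from a measurable subset of $S$ into $A$. It *allows* only the act $g(s)$ at states of its domain, and all acts elsewhere. Let $U_gv(s)$ be the supremum of $T_av(s)$ over allowed acts, and let $u_g$ be the increasing limit of $U_g^n0$. Monotone convergence gives $U_gu_g=u_g$. If $h\colon S\to A$ is measurable and extends $g$, then $I(h)=\lim T_h^n0\le u_g$.

For the empty restriction write $u$ in place of $u_g$. Always $u_g\le u$, and in a Borel problem $u=u^*$ ([3], theorem 3).

We need two lemmas. The first is the discounting argument of [3], and the second is a version of the basic step of Ornstein [10]. Theorem 1 comes from applying that step along all branches of a tree at once.

LEMMA 1. *Every restriction $g$ has measurable extensions $h_0,h_1,\dots$ to $S$ with $I(h_n)\to u_g$ pointwise.*

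PROOF. Put a factor $\beta<1$ before the integral in (3), and call the resulting operators $T_{a,\beta}$ and $U_{g,\beta}$. The latter is a contraction on the bounded measurable functions, with fixed point $v_\beta=\sup_mU_{g,\beta}^m0$. As $\beta\uparrow1$ we have $U_{g,\beta}^m0\uparrow U_g^m0$ for each $m$, so $v_\beta\uparrow u_g$.

Let $h(s)$ be the first allowed act with $T_{a,\beta}v_\beta(s)\ge v_\beta(s)-(1-\beta)^2$. By iteration, the discounted income of $h$ is at least $v_\beta-(1-\beta)$. Hence $v_\beta-(1-\beta)\le I(h)\le u_g$. Now let $\beta$ run through a sequence increasing to 1. ∎

LEMMA 2. *Let $h\colon S\to A$ be a measurable extension of $g$, let $0<\delta<1$, and put $G=\{I(h)\ge(1-\delta)u_g\}$. Let $g'$ be $h$ restricted to the union of $G$ and the domain of $g$. Then*

$$u_{g'}\ge(1-\delta)u_g\quad\text{everywhere}. \tag{4}$$

*Moreover, if $u_g(s)<\infty$ and $I(h)(s)\ge(1-\delta^2)u_g(s)$, then*

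$$I(f)(s)\ge(1-\delta)u_g(s)\quad\text{for every measurable $f$ extending $g'$}. \tag{5}$$

PROOF. We show by induction that $u_{g'}\ge(1-\delta)U_g^n0$. On $G$ this holds for every $n$, since $h$ extends $g'$ and so $u_{g'}\ge I(h)\ge(1-\delta)u_g$ there. Off $G$ the two restrictions allow the same acts, and the inequality for $n$ gives

$$u_{g'}=U_gu_{g'}\ge U_g\big((1-\delta)U_g^n0\big)\ge(1-\delta)U_g^{n+1}0,$$

because $r\ge0$. This proves (4).

For (5), start at $s$ and follow $h$ until the state first lies outside $G$. Let $\alpha$ be the expected income before that time. Let $\gamma$ be the expected value of $u_g$ at the state then reached, counted as 0 if $G$ is never left. Since $u_g\ge T_hu_g$, accumulated income plus $u_g$ of the current state is a nonnegative supermartingale, and therefore $\alpha+\gamma\le u_g(s)$. Since $I(h)\le(1-\delta)u_g$ off $G$, the strong Markov property gives

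$$(1-\delta^2)u_g(s)\le I(h)(s)\le\alpha+(1-\delta)\gamma\le\delta\alpha+(1-\delta)u_g(s). \tag{6}$$

Thus $\alpha\ge(1-\delta)u_g(s)$. Any $f$ extending $g'$ agrees with $h$ on $G$, so $I(f)(s)\ge\alpha$. ∎

Put $\delta_j=\epsilon2^{-j-1}$ for $j\ge0$. We attach a restriction $g_\sigma$ to every finite sequence $\sigma$ of nonnegative integers, and write $u_\sigma$ for $u_{g_\sigma}$. The empty sequence receives the empty restriction. If $\sigma$ has length $j$, let $h_{\sigma,0},h_{\sigma,1},\dots$ be the extensions of $g_\sigma$ given by lemma 1. Let $g_{\sigma n}$ be the restriction which lemma 2 produces from $g_\sigma$, $h_{\sigma,n}$ and $\delta_j$. By (4),

$$u_\sigma\ge u\prod_{i<j}(1-\delta_i)\qquad\text{if $\sigma$ has length }j. \tag{7}$$

For $x\in W$, write $x|j=(x(0),\dots,x(j-1))$. The restrictions $g_{x|j}$ extend one another. Let $f_x$ agree with all of them, and take the first act where none is defined. It is measurable.

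If $u(s)<\infty$ and $\sigma$ has length $j$, let $m_\sigma(s)$ be the least $m$ such that

$$I(h_{\sigma,n})(s)\ge(1-\delta_j^2)u_\sigma(s)\qquad\text{for all }n\ge m.$$

It exists by lemma 1. If $u(s)=\infty$, put $m_\sigma(s)=0$. Define $b(s)$ recursively by

$$b(s)(j)=\max\{m_\sigma(s):\ \sigma\text{ has length }j,\ \ \sigma(i)\le b(s)(i)\text{ for }i<j\}. \tag{8}$$

Each maximum is over a finite set, and $b$ is measurable.

Suppose $u(s)<\infty$. If $x(j)\ge m_{x|j}(s)$ for even one $j$, then (5) and (7) give

$$I(f_x)(s)\ge u(s)\prod_{i\le j}(1-\delta_i)\ge(1-\epsilon)u(s).$$

Otherwise $x(j)<m_{x|j}(s)$ for all $j$, and induction using (8) gives $x\le b(s)$. This proves (2) with $u$ in place of $u^*$, and so proves the theorem for countable $A$.

For general $A$ we use a standard fact about discounted problems ([2], chapters 7 and 9, in particular propositions 7.50 and 9.8). For each $\beta<1$ and $\eta>0$ there is a function from $S$ to $A$, measurable for the $\sigma$-field generated by the analytic sets, whose stationary plan comes within $\eta$ of the optimal discounted return at every state. The optimal discounted returns increase to $u^*$ as $\beta\uparrow1$. So there are such *analytically measurable* functions $a_0,a_1,\dots$ with

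$$I(a_n)\to u^*\qquad\text{pointwise}. \tag{9}$$

Give $S$ its universally measurable sets, and consider the problem in which act $n$ in state $s$ means $a_n(s)$. Composition and integration preserve universal measurability ([2], chapter 7), so the preceding argument applies. A stationary plan $h$ of the new problem is the universally measurable stationary plan $s\mapsto a_{h(s)}(s)$ of the old. The function $u$ of the new problem satisfies $u\ge u^*$ by (9), and $u\le u^*$ by lemma 1. Theorem 1 follows. ∎

**Proof of theorem 2.** For countable $A$ the sets $E_\epsilon(f_x)$ are Borel, so (c) $\Rightarrow$ (a) is immediate from (2).

For (a) $\Rightarrow$ (b) we use a short example of the phenomenon in (iii). Its idea is that of [10] and [4]. Let $X$ be the compact space of all functions $\xi$ from finite sequences of nonnegative integers to $\{0,1\}$, and put $\xi^k(\sigma)=\xi(k\sigma)$. Adjoin an absorbing state $\dagger$ which pays nothing. The acts are $k=0,1,\dots$.

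- If $\xi(\emptyset)=1$, every act pays 1 and leads to $\dagger$.
- If $\xi(\emptyset)=0$, act $k$ pays nothing. It leads to $\xi^k$ with probability $\theta_k=1-2^{-k-1}$, and otherwise to $\dagger$.

Here $u^*\le1$, and $H=\{u^*=1\}$ is an uncountable Borel set. If $\xi(\emptyset)=0$ and every $\xi^k$ is in $H$, then $\xi\in H$. We claim that

$$\inf_H I(f)=0\qquad\text{for every }f. \tag{10}$$

If the infimum were $\mu>0$, we could choose $\eta_k\in H$ with $\theta_kI(f)(\eta_k)<\mu$ for each $k$. The state $\xi$ with $\xi(\emptyset)=0$ and $\xi^k=\eta_k$ for all $k$ would lie in $H$. But $I(f)(\xi)<\mu$ whichever act $f$ takes there, a contradiction.

Now let $\varphi$ witness (M). The Borel set $\{0<\varphi<\frac12\}$ is uncountable, so we may identify it with $X\cup\{\dagger\}$ by a Borel isomorphism and install the example there. Let $\psi$ be a Borel bijection of $[\frac12,1)$ onto $H$. Let each state with $\frac12\le\varphi(s)<1$ lead to $\psi(\varphi(s))$, and each remaining state to $\dagger$, without payment. By (10), for every Borel $f$ and every $\epsilon<1$, the set $E_\epsilon(f)$ contains a whole level set $\{\varphi=t\}$ with $\frac12\le t<1$. So (a) fails.

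It remains to prove (b) $\Rightarrow$ (c) for coanalytic $\mathcal N$. Suppose (c) fails for $b$, so that

$$D(x)=\{s:\ x\le^*b(s)\}\notin\mathcal N\qquad\text{for all }x. \tag{11}$$

Note that $x\le^*y$ implies $D(y)\subset D(x)$. Since $\mathcal N$ is coanalytic, the set

$$R=\{(x,y):\ D(x)\setminus D(y)\notin\mathcal N\}$$

is analytic. A pair stays in $R$ if $x$ is decreased or $y$ is increased. We derive (M) in three steps. The first follows a known argument that suitably definable ideals add no dominating reals (see [12], section 3.8). The second uses an unfolded form of the domination game of [7].

*Step 1. For every $x$ there is a $y$ with $(x,y)\in R$.*

The trees on the nonnegative integers form a Polish space, in which the set of trees having an infinite branch is not coanalytic ([8], 27.1). For a tree $\Lambda$, let $C_\Lambda$ consist of those $s\in D(x)$ for which there are no integer $m$ and infinite branch $z$ of $\Lambda$ with

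$$z(j)\le m+b(s)(j)\qquad\text{for all }j.$$

By König's lemma, such a branch exists for a given $m$ exactly when $\Lambda$ contains sequences of every length obeying this bound. So $\{(\Lambda,s):s\in C_\Lambda\}$ is Borel.

If $\Lambda$ has no infinite branch, then $C_\Lambda=D(x)\notin\mathcal N$. If it has a branch $z$, then $C_\Lambda\subset D(x)\setminus D(z)$. Were the assertion false for $x$, the coanalytic set $\{\Lambda:C_\Lambda\in\mathcal N\}$ would therefore be the set of trees with an infinite branch, which is impossible.

*Step 2. There is a continuous $Y\colon W\to W$, nondecreasing for $\le$, with $(x,Y(x))\in R$ for all $x$.*

Let $Q$ be the set of 0–1 sequences with infinitely many 1's. It is a $G_\delta$ set homeomorphic to $W\times W$. As $R$ is the projection of a closed subset of $W\times W\times W$, there are a closed $F\subset W\times Q$ and a continuous $y\colon Q\to W$ with

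$$R=\{(x,y(c)):\ (x,c)\in F\}.$$

Consider this game. On day $j$ the first player names a nonnegative integer $k(j)$. The second then names a nonnegative integer $x(j)$ and a digit $c(j)\in\{0,1\}$. The second player wins if $k\le x$ and $(x,c)\in F$. This is a Borel condition, so one of the players has a winning strategy ([8], 20.5).

It is not the first. Given a strategy for the first player, define $x(j)$ recursively as the largest number it can name on day $j$ after the second player has named $x|j$ together with any of the $2^j$ strings of digits. Step 1 supplies a $c$ with $(x,c)\in F$, and playing $(x,c)$ defeats the strategy.

A winning strategy for the second player is a continuous map $k\mapsto(x,c)$ from $W$ into $F$, with $k\le x$. Put $\tilde Y(k)=y(c)$. Then $\tilde Y$ is continuous and $(k,\tilde Y(k))\in R$. Set

$$Y(x)(j)=\max\{\tilde Y(k)(j):\ k\le x\}.$$

The maximum exists because $\{k:k\le x\}$ is compact. Clearly $Y$ is nondecreasing and $Y\ge\tilde Y$, so $(x,Y(x))\in R$.

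For continuity, fix $x$ and $j$. By compactness there is an $l$ such that $\tilde Y(\cdot)(j)$ is constant on each cylinder of length $l$ meeting $\{k:k\le x\}$. Which cylinders these are depends only on $x|l$. Hence $Y(x')(j)=Y(x)(j)$ whenever $x'|l=x|l$.

*Step 3. There are $x_t\in W$, $0<t<1$, such that*

$$x_t\le x_{t'}\quad\text{and}\quad Y(x_t)\le^*x_{t'}\qquad\text{whenever }t<t'. \tag{12}$$

Define $Y_m(x)(j)$ to be $x(j)$ for $j<m$, and $\max\{x(j),Y(x)(j)\}$ for $j\ge m$. Each $Y_m$ is continuous, $Y_m(x)\ge x$, and $Y_m(x)\to x$ as $m\to\infty$.

List the rationals of $(0,1)$ as $\rho_1,\rho_2,\dots$. Given integers $m_1,\dots,m_n$, form $x_t^n$ from the zero sequence by applying the maps $Y_{m_i}$ with $i\le n$ and $\rho_i<t$, in increasing order of $\rho_i$. With $m_1,\dots,m_{n-1}$ fixed, continuity gives $x_t^n\to x_t^{n-1}$ as $m_n\to\infty$. Only finitely many compositions occur as $t$ varies. We can therefore choose $m_n$ so that, for all $t$, the sequences $x_t^n$ and $x_t^{n-1}$ agree in their first $n$ places. Then $x_t=\lim_nx_t^n$ exists.

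Let $t<\rho_i<t'$ and $n\ge i$. The sequence $x_{t'}^n$ arises from $x_t^n$ by applying further maps, none of which decreases a coordinate and one of which is $Y_{m_i}$. Since $Y$ is nondecreasing,

$$x_{t'}^n\ge x_t^n,\qquad x_{t'}^n(j)\ge Y(x_t^n)(j)\quad\text{for }j\ge m_i.$$

Letting $n\to\infty$ and using the continuity of $Y$, we obtain (12).

To finish, put $\varphi(s)=\sup\{\rho_i:s\in D(x_{\rho_i})\}$, with $\sup\emptyset=0$. This function is Borel. Let $0<t<1$ and $s\in D(x_t)\setminus D(Y(x_t))$. By (12), $s\in D(x_\rho)$ for $\rho<t$ and $s\notin D(x_\rho)$ for $\rho>t$, so $\varphi(s)=t$. By step 2, the set of such $s$ is not in $\mathcal N$. Thus $\mathcal N$ has property (M). ∎

**Proof of theorem 3.** The chain condition excludes (M), so (a) of theorem 2 holds. We must pass to countably many acts without losing Borel measurability. It is not enough to alter the functions $a_n$ of (9) on a negligible set, because the system may move into that set.

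Two facts hold for any $\sigma$-ideal with the countable chain condition.

First, every family of Borel sets has a countable subfamily whose union contains each member of the family up to a negligible set. Otherwise transfinite induction would produce uncountably many disjoint Borel sets outside the ideal.

Second, every analytic set differs from a Borel set by a negligible set. Indeed, the first fact, applied to the Borel sets disjoint from a given set, gives that set a measurable cover. The sets differing negligibly from Borel sets are then closed under the Souslin operation, by Marczewski's theorem ([8], 29.13). In consequence, all the $a_n$ are Borel on the complement of a single member of the ideal.

Put $K(s,\cdot)=\sum_n2^{-n-1}q(\cdot\mid s,a_n(s))$ and $\mathcal N_0=\mathcal N$. Given a $\sigma$-ideal $\mathcal N_i$ with the chain condition, choose a Borel set $B_i$, with $S\setminus B_i\in\mathcal N_i$, on which all the $a_n$ are Borel. Define

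$$\mathcal N_{i+1}=\big\{C\text{ Borel}:\ \{s\in B_i:K(s,C)>0\}\in\mathcal N_i\big\}. \tag{13}$$

This is a $\sigma$-ideal, and we check the chain condition for it. Let the Borel sets $C_\lambda$ be disjoint, fix $m\ge1$, and put $V_\lambda=\{s\in B_i:K(s,C_\lambda)>1/m\}$. No state is in $V_\lambda$ for $m$ different indices. Applying the first fact $m$ times, we obtain disjoint countable sets of indices $J_1,\dots,J_m$ such that every remaining $V_\lambda$ lies, up to a member of $\mathcal N_i$, in

$$\bigcap_{l=1}^m\ \bigcup_{\kappa\in J_l}V_\kappa=\emptyset.$$

So for each $m$ only countably many $V_\lambda$ are outside $\mathcal N_i$. Hence only countably many $C_\lambda$ are outside $\mathcal N_{i+1}$, and the induction continues.

Let $B=\bigcup_iB_i$. Let $a_n'$ equal $a_n$ on $B$ and a fixed act elsewhere. These functions are Borel. Let $K'$ be formed from them as $K$ was from the $a_n$, and put

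$$Z_0=S\setminus B,\qquad Z_{j+1}=\{s:K'(s,Z_j)>0\},\qquad Z=\bigcup_jZ_j. \tag{14}$$

The set $Z_0$ is in every $\mathcal N_i$. If $Z_j$ is in every $\mathcal N_i$, so is $Z_{j+1}$, by (13) and the inclusion

$$Z_{j+1}\subset(S\setminus B_i)\cup\{s\in B_i:K(s,Z_j)>0\}.$$

Hence $Z\in\mathcal N$. For $s\notin Z$ we have $s\in B$ and $K'(s,Z)=0$. A system started outside $Z$ and run by $a_n'$ thus stays almost surely where $a_n'=a_n$. So $I(a_n')=I(a_n)$ off $Z$.

By (9), the Borel problem in which act $n$ means $a_n'(s)$ has optimal return $u^*$ off $Z$. Theorem 2 gives it a Borel stationary plan $h$ whose exceptional set $E$ is in $\mathcal N$. Then $f(s)=a'_{h(s)}(s)$ is Borel, and $E_\epsilon(f)\subset E\cup Z$.

For the last assertion, take for $\mathcal N$ the Borel sets which are both meager and $p$-null. The intersection of two coanalytic $\sigma$-ideals with the chain condition again has both properties. ∎

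## 3. Remarks

(1) For measure and category, (c) can be checked without the game. List a countable base of nonempty open sets as $O_0,O_1,\dots$, each occurring infinitely often. Choose $x(j)$ so that $\{s:b(s)(j)<x(j)\}$ is nonmeager in $O_j$ and has probability greater than $1-2^{-j}$. For each $m$, the Borel set $\{s:b(s)(j)\ge x(j)\text{ for all }j\ge m\}$ is then null. It is comeager in no nonempty open set, and so is meager.

(2) With $\mathcal N=\{\emptyset\}$, property (M) says that $S$ is uncountable. So for countable $A$, theorem 2 contains both Ornstein's theorem and (iii). Other ideals are ruled out as easily. On the unit square the sets of zero length have property (M), with $\varphi$ the first coordinate. The exceptional set can therefore always be given zero area, but not always zero length.

(3) Theorem 1 also enlarges the sets on which no exception is needed. Let $\mathfrak d$ be the least cardinality of a cofinal subset of $(W,\le)$. If $C\subset S$ has fewer than $\mathfrak d$ points, some $x$ lies below none of the $b(s)$, $s\in C$, and then $E_\epsilon(f_x)$ misses $C$.

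The proof applies equally to an abstract set of states with countably supported transitions and no measurability requirements. There the $a_n$ can be chosen freely. So Ornstein's theorem holds for all such problems with fewer than $\mathfrak d$ states. Under Martin's axiom $\mathfrak d$ is the cardinality of the continuum, and the bound is then exact, since (10) holds for nonmeasurable $f$ as well.

(4) Blackwell [3] asked whether a problem with an optimal plan has a stationary optimal plan. Orkin [9] showed that it does, apart from a $p$-null set. For countable $A$ and finite $u^*$ we can add the following: *if an optimal plan exists and $\mathcal N$ satisfies* (c), *then some Borel $f$ has $I(f)=u^*$ outside a member of $\mathcal N$.*

An optimal plan almost surely takes only acts with $T_au^*(s)=u^*(s)$. Replacing every other act by the first act of this kind therefore leaves $u^*$ unchanged. Apply theorem 1 to the new problem with $\epsilon=\frac12$. Let $K$ be a mixture, with positive weights, of its kernels $q(\cdot\mid\cdot,a)$, and put $L=\sum_{n\ge0}2^{-n-1}K^n$. Let $b'(s)(j)$ be the least $m$ with

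$$L\big(s,\{s':b(s')(j)>m\}\big)\le2^{-j}.$$

Then $b'$ is Borel, and by the Borel–Cantelli lemma $b(s')\le^*b'(s)$ for $L(s,\cdot)$-almost all $s'$.

Choose $x$ for $b'$ as in (c), and fix $s$ for which $x\le^*b'(s)$ fails. By (2), the function $d=u^*-I(f_x)$ is at most $\frac12u^*$ almost everywhere for $L(s,\cdot)$. If $P$ is the transition kernel of $f_x$, each $P^n(s,\cdot)$ is absolutely continuous with respect to $L(s,\cdot)$. Since $T_{f_x}u^*=u^*$, we have $Pd=d$ and $P^nu^*\downarrow d$. Therefore

$$d(s)=P^nd(s)\le\tfrac12P^nu^*(s)\to\tfrac12d(s),$$

so $d(s)=0$.

(5) States with $u^*=\infty$ must be omitted from (1). If act $k$ starts a run of exactly $k$ unit payments, after which payment stops, then the optimal return is infinite and every stationary plan has finite income.

(6) Two questions are left open. I do not know whether the countable chain condition implies (a) without any definability assumption. And for uncountable $A$, theorem 3 does not decide the coanalytic ideals which have neither the chain condition nor property (M).
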